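# The Exact Price of Learner-Agnostic Data Prefiltering

Claude

*Autonomous unpublished manuscript*

## Abstract

A data provider receives $n$ samples, an $\epsilon$-fraction of them corrupted, and releases one subset to many learners. We determine how much the learners lose by sharing this filter. For every population of black-box learners and every $K\ge2$, deleting $K\epsilon n$ points protects all but an expected $1/(K+1)$ fraction of the population. A learner is protected if its error is at most twice its own sensitivity to deleting that many clean points. No distributional assumption is needed, and the constant $1/(K+1)$ is optimal. For mean estimation, least squares and linear models with Lipschitz losses, a polynomial-time filter gives a $1-\beta$ fraction of the learners their learner-specific rates up to a factor $O(1/\beta)$. This is also optimal. Finally, the minimax worst-case squared error of $k$ sample means in $\mathbb R^d$, with covariances at most the identity, has order $\epsilon+(d+\sqrt{dk}+\log(1/\delta))/n$ at confidence $1-\delta$. It is attained in polynomial time.

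## 1 Introduction

A public dataset is cleaned once and then used for many purposes. Its users need not agree on what should be removed, since a record that ruins one analysis may carry the signal for another. Minchev, Dimitrov and Konstantinov (2026) formalized this conflict as *learner-agnostic robust data prefiltering* (LARP). They studied the worst risk over a set of learners and the *price of LARP*, the loss relative to filtering separately for each learner. They bounded the first for scalar Huber estimators and for an idealized oracle filter, and measured the second experimentally. They left open the design of optimal procedures and the extension of the theory to regression and classification.

The central question is whether the price grows with the number of learners. If each of $k$ learners asks for $\epsilon n$ deletions, granting every request can exhaust the dataset. The clean points would satisfy everyone, but the provider cannot identify them. Nor does it know how well each learner would have done on them.

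**Contributions.** We show that protecting *most* learners has a price independent of their number, while protecting *all* of them does not.

1. **Arbitrary learners (Theorem 5.1).** With $K\epsilon n$ deletions, the optimal fraction of unprotected learners is $1/(K+1)$, up to a factor $1-O(K\epsilon)$. The lower bound holds even if the provider may rewrite the data. For $K=2$, two thirds of any population receive a guarantee that cannot be improved for a single learner (Proposition 5.2).
2. **Regression and classification (Theorem 5.3).** A polynomial-time filter consults $O(\epsilon n/\beta)$ randomly drawn learners. With probability $1-\beta$, a fresh learner then attains its own rate up to a factor $O(1/\beta)$. This factor is necessary, and for all of $k$ learners it becomes $\Theta(k)$ (Proposition 5.4).
3. **The learner-agnostic risk (Theorem 4.6).** A variant of the filter is minimax optimal for $k$ vector means, jointly in $\epsilon,n,d,k$ and $\delta$. Sharing a subset replaces the term $\log k$ of separate filters by $\sqrt{dk}$.

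## 2 Related work

**Robust statistics.** For one learner, choosing a subset whose output is stable under deletions is the resilience method of Steinhardt et al. (2018). Deletion sensitivity also serves as an instance-wise benchmark in private estimation (Dick et al., 2023). Resilience extends directly to many learners when a valid tolerance is known for each. In Section 5 no tolerance is known. Lugosi and Mendelson (2021) give the optimal rate for one vector mean. Proposition 5.4 adapts the simplex construction that Chen and Cherapanamjeri (2023) use for Mahalanobis error.

**Filtering algorithms.** Deleting points according to spectral scores is standard (Diakonikolas et al., 2017). Prasad et al. (2019) delete one sampled point at a time, and Sever (Diakonikolas et al., 2019) scores the gradients of one learner. Diakonikolas, Kane and Pensia (2020) show that filtering attains the optimal rate for one heavy-tailed mean of unknown scale, up to a $\log d$ factor that they remove by first averaging in buckets. We use trace-one matrices and Gaussian rounding, as do Depersin and Lecué (2022). Our score grows only linearly in the tails. This lets a learner tolerate its own natural outliers, which a shared filter cannot afford to remove for everyone. Klivans et al. (2025) filter for a whole class of polynomials, using samples from a reference distribution. We have no such samples.

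**Social choice.** Theorem 5.1 treats learners as voters and possible corrupted sets as candidates. The minimax argument that selects the committee is the stable-lottery argument of Cheng et al. (2020); see also Charikar et al. (2025). Our contribution there is the reduction from prefiltering and the proof that it is tight.

## 3 Framework

**Learning setup.** The clean sample is $Z=(z_1,\dots,z_n)$. It is i.i.d., except in Section 5.1, where it is arbitrary. An adversary sees $Z$, picks a set $B^*$ of $m=\epsilon n\ge1$ positions, and may overwrite them. The provider sees the result $S$, chooses $T\subseteq[n]$, possibly at random, and releases the subsequence $S_T$. Learner $l$ returns $l(S_T)$ and incurs risk $R_l(T)$. The learner-agnostic risk is $R_{agn}(T)=\max_l R_l(T)$.

We write $\|\cdot\|$ for Euclidean and operator norms. The symbol $\lesssim$ hides absolute constants.

**Two families of learners.** The efficient results concern ordinary empirical risk minimizers $\hat\theta$. Each has its own features, dimension and loss, and a population minimizer $\theta^*$. When consulted on a dataset, it *reports* a vector $g_i$ for each point.

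- A *Lipschitz learner* minimizes the loss $f_\theta(z)=\rho(\langle\theta,X(z)\rangle,z)$ over $\|\theta\|\le1$, where $\rho$ is 1-Lipschitz in its first argument. Subtracting a term free of $\theta$, we assume $\rho(0,z)=0$. Its risk is the squared excess loss $(\mathbb Ef_{\hat\theta}-\mathbb Ef_{\theta^*})^2$, and it reports the features $X$. Examples include logistic, hinge and quantile losses.
- A *quadratic learner* minimizes $\frac12\theta^\top A(z)\theta-\langle b(z),\theta\rangle$, where $A(z)\succeq0$, $b(z)$ lies in the range of $A(z)$, and $\mathbb EA\succeq I$. Its risk is $\|\hat\theta-\theta^*\|^2$, and it reports the gradients $A\hat\theta-b$. We put $X=A\theta^*-b$ and $f_u=\langle u,X\rangle$, so $\mathbb Ef_u=0$. Least squares has $A=xx^\top$ and $b=yx$. A *mean learner* has $A=I$ and returns the sample mean of $b$.

In both cases, set
$$\sigma_l^2=\|\mathbb EXX^\top\|,\qquad V_l=\mathbb E\|X\|^2,\qquad r_l=\sigma_l^2\epsilon+V_l/n,$$
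and assume $0<V_l<\infty$. We call $r_l$ the *learner-specific rate*. For a mean, it is the minimax rate over all estimators at constant confidence.

**Price of learner-agnostic prefiltering.** A *population* is a finitely supported distribution $\pi$ over learners. Probabilities involving $l\sim\pi$ refer to a draw independent of everything else, so they are expected fractions of the population. Minchev et al. compare each learner with the filter that is best for it in hindsight, which depends on the unknown target. We compare it with the guarantee that a dedicated filter can obtain from the data, and bound the fraction of learners that exceed this guarantee by a given amount.

## 4 Optimal learner-agnostic risk

### 4.1 Hardness of sharing a subset

Sharing has a cost even when the data are uncorrupted and their distribution is known.

**Proposition 4.1.** *Let $k\ge2$ and $n\ge\sqrt{kd}$. There are a distribution and $k$ mean learners in $\mathbb R^d$ with $\sigma_l\le1$ such that, with probability at least $3/4$, every nonempty subset of the clean sample has $R_{agn}\ge\sqrt{(k-1)d}/(64n)$.*

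*Proof.* Let $q=(k-1)d$ and $a=\sqrt q/(16n)$. Let $z$ take each of the values $1,\dots,q$ with probability $a/q$, and the value $0$ otherwise. The first learner averages $a^{-1/2}\mathbf 1\{z\ne0\}e_1$. The $q$ features $\sqrt{q/a}\,\mathbf 1\{z=j\}$ are divided among the other learners, $d$ to each. All covariances are at most $I$.

By Markov's inequality, with probability at least $3/4$ there are at most $4na$ nonzero points. If they make up less than an $a/2$ fraction of the released subset, the first learner errs by at least $\sqrt a/2$. Otherwise one of them has weight at least $1/(8n)$ in the released average. Its feature is then estimated as at least $\sqrt{q/a}/(8n)=2\sqrt a$, while the true mean is $\sqrt{a/q}\le\sqrt a$. In both cases $R_{agn}\ge a/4$. ∎

### 4.2 The veto procedure

Fix an integer deletion budget $D\ge1$. Let $H(a)=a^2$ for $|a|\le1$ and $H(a)=2|a|-1$ otherwise. For vectors $(g_i)_{i\in I}$ with $I\subseteq[n]$, define
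$$\|g\|_I=\inf\Big\{\tau>0:\ \sum_{i\in I}H\big(\|M^{1/2}g_i\|/\tau\big)\le D\ \text{ for all }M\succeq0\text{ with }\operatorname{tr}M=1\Big\}.$$
Since $H$ is convex and even, this is a norm in $g$. It is monotone in $I$, and padding with zeros shows that it is subadditive over unions of index sets. Since $H(a)\le a^2$,
$$\|g\|_I^2\le\frac1D\Big\|\sum_{i\in I}g_ig_i^\top\Big\|.\tag{1}$$

**Lemma 4.2.**

*(a) If $J\subseteq I$ and $\|u\|\le1$, then $\sum_{i\in J}|\langle u,g_i\rangle|\le\frac12(|J|+D)\|g\|_I$.*

*(b) If $\sum_{i\in I}H(\langle u,g_i\rangle/\tau)\le2D/5$ for all unit vectors $u$, then $\|g\|_I\le\tau$.*

*(c) In polynomial time one can compute a number $\hat\tau\ge\|g\|_I/2$ and a distribution $p$ on $I$ such that every $J\subseteq I$ with $p(J)\ge1/2$ satisfies $\hat\tau\le2\|g\|_J$.*

The proof is in Appendix A.1. Write $\hat\tau_l(T)$ and $p^l_T$ for the output of part (c) on the vectors that $l$ reports for $S_T$.

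> **Algorithm 1: Veto prefiltering.** Set $T_0=[n]$. For $s=0,\dots,D-1$, choose a learner $l_s$, draw $i\sim p^{l_s}_{T_s}$, and set $T_{s+1}=T_s\setminus\{i\}$.
>
> *Greedy version.* Choose $l_s$ to maximize $\hat\tau_l(T_s)$. Release the set among $T_0,\dots,T_{D-1}$ for which this maximum is smallest.
>
> *Sampling version.* Draw each $l_s$ independently from $\pi$. Release a uniformly random set among $T_0,\dots,T_{D-1}$.

The next lemma describes clean samples. It is proved in Appendix A.2.

**Lemma 4.3.** *Let $X(z)$ be a random vector and $U$ a compact subset of the unit ball. Suppose $\mathbb E\langle u,X\rangle^2\le\sigma^2$ on $U$ and $\mathbb E\|X\|^2\le V$. For $\eta\in(0,1)$, let*
$$\tau\ge30\max\Big\{\sigma\sqrt{n/D},\ \sqrt{nV/\eta}\,/D\Big\},\qquad\Phi_I=\sup_{u\in U}\sum_{i\in I}H\big(\langle u,X(z_i)\rangle/\tau\big).$$

*(a) With probability at least $1-\eta$, we have $\Phi_{[n]}\le2D/5$.*

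*(b) Let $f_u(z)=\rho(\langle u,X(z)\rangle,z)$ with $\rho$ as in Section 3. With probability at least $1-e^{-D}$, every $I$ with $|I|\ge n-2D$ and $\Phi_I\le16D$ satisfies*
$$\sup_{u\in U}\Big|\sum_{i\in I}f_u(z_i)-n\,\mathbb Ef_u\Big|\le c_1D\tau,\tag{2}$$
*where $c_1$ is an absolute constant.*

Below, $\|X\|_G$ and $\|A\Delta\|_G$ are evaluated on the clean points $(z_i)_{i\in G}$.

**Definition 4.4.** A set $G\subseteq[n]$ is *$\tau$-regular* for a learner if $\|X\|_G\le4\tau$ and (2) holds with $I=G$ and $U$ the unit ball. For a quadratic learner we also require
$$\sum_{i\in G}A(z_i)\succeq\frac n2I,\qquad\|A\Delta\|_G\le\frac{n\|\Delta\|}{16D}\quad\text{for all }\Delta.\tag{3}$$

For a mean learner, (1) shows that (3) holds whenever $|G|\ge n-2D$ and $D\le n/256$.

**Lemma 4.5.** *Suppose $G\subseteq T\setminus B^*$ is $\tau$-regular for $l$ and $|T\setminus G|\le D$. Then*
$$\sqrt{R_l(T)}\lesssim D\big(\tau+\hat\tau_l(T)\big)/n.$$
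*If also $p^l_T(G)\ge1/2$, then $\hat\tau_l(T)\lesssim\tau$.*

*Proof.* Write $\hat\tau=\hat\tau_l(T)$. By Lemma 4.2(a), for $\|u\|\le1$,
$$\sum_{i\in T\setminus G}|\langle u,g_i\rangle|\le D\|g\|_T\le2D\hat\tau.\tag{4}$$

For a Lipschitz learner, $|f_u|\le|\langle u,X\rangle|$. By (2) and (4), the total loss on $S_T$ is uniformly within $c_1D\tau+2D\hat\tau$ of $n\mathbb Ef_u$. This proves the first claim. For the second, Lemma 4.2(c) gives $\hat\tau\le2\|X\|_G\le8\tau$.

For a quadratic learner, let $\Delta=\hat\theta-\theta^*$. On $G$ we have $g_i=X(z_i)+A(z_i)\Delta$. Since $\sum_{i\in T}g_i=0$,
$$\sum_{i\in G}A(z_i)\Delta=-\sum_{i\in G}X(z_i)-\sum_{i\in T\setminus G}g_i.$$
By (2), (3) and (4), we obtain $\frac n2\|\Delta\|\le c_1D\tau+2D\hat\tau$, which is the first claim. If $p^l_T(G)\ge1/2$, then
$$\hat\tau\le2\|g\|_G\le8\tau+\frac{n\|\Delta\|}{8D}\le8\tau+\frac{c_1\tau}4+\frac{\hat\tau}2.$$
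Rearranging proves the second claim. ∎

### 4.3 The minimax rate

**Theorem 4.6.** *There is an absolute constant $c_2$ with the following property. Consider $k$ mean or Lipschitz learners with $\sigma_l\le\sigma$ and $V_l\le d\sigma^2$, where $d\ge1$. Let $\delta\in(0,1/4]$ and suppose*
$$D=\big\lceil c_2\big(m+d+\sqrt{dk}+\log(1/\delta)\big)\big\rceil\le n/256.$$
*Then, with probability at least $1-\delta$, the greedy version of Algorithm 1 satisfies*
$$R_{agn}\lesssim\sigma^2\Big(\epsilon+\frac{d+\sqrt{dk}+\log(1/\delta)}n\Big).$$

The algorithm does not use $\sigma$. For means in $\mathbb R^d$ the rate is minimax optimal. The term $\sqrt{dk}/n$ is forced by Proposition 4.1, and the others are unavoidable for any estimator of a single mean (see Lugosi and Mendelson, 2021).

*Proof.* We use the following inequality of Talagrand (1995, Theorem 3.1.1). For an event $\mathcal A$ in a product probability space, let
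$$h(\mathcal A,Z)=\min_{y,y'\in\mathcal A}\big|\{i:z_i\notin\{y_i,y_i'\}\}\big|.$$
Then $\mathbb E\,2^{h(\mathcal A,Z)}\le\mathbb P(\mathcal A)^{-2}$.

*Step 1: few clean points need to be removed.* Put $\tau=30\sigma\sqrt{n/D}$, and write $X^l$ for the vector $X$ of learner $l$. By Lemma 4.3(a) with $\eta=d/D\le1/2$ and Lemma 4.2(b), the event $\mathcal A_l=\{\|X^l\|_{[n]}\le\tau\}$ has probability at least $1-d/D$. Since $h\le2^h-1$,
$$\mathbb E\,h(\mathcal A_l,Z)\le(1-d/D)^{-2}-1\le6d/D.$$
After removing $h(\mathcal A_l,Z)$ positions, the sample splits into two parts, each agreeing with a member of $\mathcal A_l$. Its norm for learner $l$ is therefore at most $2\tau$.

Doing this for every learner removes at most $6kd/D\le D/60$ positions in expectation. Hence the event
$$\mathcal A=\big\{\text{some }E\text{ with }|E|\le D/30\text{ has }\|X^l\|_{[n]\setminus E}\le2\tau\text{ for all }l\big\}$$
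has probability at least $1/2$.

*Step 2: amplification.* By the same inequality, $h(\mathcal A,Z)\le D/30$ except with probability $4\cdot2^{-D/30}$. Take the corresponding $y,y'\in\mathcal A$. Let $E$ consist of their two exceptional sets and the positions where $Z$ agrees with neither. Then $|E|\le D/10$ and $\|X^l\|_{[n]\setminus E}\le4\tau$ for all $l$.

Since $H(4a)\le16H(a)$, each learner has $\Phi_{[n]\setminus E}\le16D$. Apply Lemma 4.3(b) to each of them. Outside a further event of probability $ke^{-D}$, every $G\subseteq[n]\setminus E$ with $|G|\ge n-2D$ is $\tau$-regular for all learners.

*Step 3: some iterate has small scores.* Fix such a sample and its contamination. Let $B=B^*\cup E$, so $|B|\le D/5$. Call step $s$ good if $p^{l_s}_{T_s}(B)\le1/2$.

If no step is good, the conditional probabilities of deleting a point of $B$ sum to more than $D/2$, although at most $D/5$ such deletions occur. By the Azuma–Hoeffding inequality, this has probability at most $e^{-D/6}$.

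At a good step, Lemma 4.5 with $G=T_s\setminus B$ gives
$$\max_l\hat\tau_l(T_s)=\hat\tau_{l_s}(T_s)\lesssim\tau.$$
The released set $T$ therefore has $\max_l\hat\tau_l(T)\lesssim\tau$. Lemma 4.5 with $G=T\setminus B$ now gives $R_l(T)\lesssim(D\tau/n)^2\lesssim\sigma^2D/n$ for every $l$. The three failure probabilities sum to at most $\delta$ when $c_2$ is large enough. ∎

Taking $k=1$ shows that a dedicated filter achieves $O(r_l+\sigma_l^2\log(1/\delta)/n)$. So $k$ separate filters pay $\log k$ where a shared filter pays $\sqrt{dk}$. In particular, up to $d$ learners can share a filter at no cost in rate.

## 5 Price of learner-agnostic prefiltering

Theorem 4.6 measures all learners against one scale $\sigma$. We now measure each against its own benchmark, which the provider does not know.

### 5.1 Price of LARP for arbitrary learners

In this subsection $Z$ is any dataset. A learner is any map from datasets to a metric space, whose metric $\operatorname{dist}_l$ is known to the provider. A random seed can be treated as part of the learner. Define the *deletion sensitivity*
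$$\omega_l(Z,t)=\max\big\{\operatorname{dist}_l(l(Z_T),l(Z_{T'})):\ |T|,|T'|\ge n-t\big\}.$$
Up to a factor of two, $\omega_l(Z,m)$ is the worst-case distance from $l(Z)$ under a perfect oracle that deletes exactly $B^*$.

**Theorem 5.1.** *Let $K\ge2$ be an integer with $Km<n$, and let $N=\lfloor1/\epsilon\rfloor$.*

*(i) For every population $\pi$ there is a randomized procedure, deleting at most $Km$ points, such that for every $Z$ and every contamination $S$,*
$$\mathbb P_{T,\;l\sim\pi}\Big(\operatorname{dist}_l\big(l(S_T),l(Z)\big)>2\,\omega_l(Z,Km)\Big)\le\frac1{K+1}.$$

*(ii) For every $\Gamma>0$ there is a population of real-valued learners with the following property. Every randomized map $F$ from datasets to datasets has, for some $Z$ and some contamination $S$,*
$$\mathbb P_{F,\;l\sim\pi}\Big(\big|l(F(S))-l(Z)\big|>\Gamma\,\omega_l(Z,Km)\Big)\ge\frac{1-K/N}{K+1}.$$

*Proof of (i).* Call each $m$-subset $B\subseteq[n]$ a candidate. Learner $l$ assigns it the cost
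$$v_l(B)=\max\big\{\operatorname{dist}_l(l(S_T),l(S_{T'})):\ T,T'\subseteq[n]\setminus B,\ \ |T|,|T'|\ge n-Km\big\}.$$
The provider can compute these costs from $S$. Since $S$ and $Z$ agree outside $B^*$, we have $v_l(B^*)\le\omega_l(Z,Km)$.

Consider the finite zero-sum game in which the provider picks candidates $B_1,\dots,B_K$, an opponent picks $B_0$, and the provider pays
$$\pi\Big\{l:\ v_l(B_0)<\min_{1\le j\le K}v_l(B_j)\Big\}.$$
Against any distribution of $B_0$, the provider can draw $B_1,\dots,B_K$ independently from that distribution. For each learner the $K+1$ costs are then exchangeable, so $v_l(B_0)$ is the strict minimum with probability at most $1/(K+1)$. By the minimax theorem, one distribution over $(B_1,\dots,B_K)$ pays at most $1/(K+1)$ against every $B_0$.

Draw from this distribution and release $T=[n]\setminus\bigcup_jB_j$. With probability at least $K/(K+1)$, some $j$ satisfies $v_l(B_j)\le v_l(B^*)$. For this $j$, let $T'=[n]\setminus(B_j\cup B^*)$. Both $T$ and $T'$ avoid $B_j$, and both have size at least $n-Km$ because $K\ge2$. Hence
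$$\operatorname{dist}_l(l(S_T),l(S_{T'}))\le v_l(B_j)\le\omega_l(Z,Km).$$
Also $S_{T'}=Z_{T'}$, so $\operatorname{dist}_l(l(S_{T'}),l(Z))\le\omega_l(Z,2m)\le\omega_l(Z,Km)$. The triangle inequality finishes the proof. ∎

*Proof of (ii).* Let $S$ consist of $n$ distinct symbols, and fix $N$ disjoint blocks of $m$ positions. For $j\in[N]$, obtain $Z^j$ from $S$ by replacing block $j$ with new symbols used nowhere else. Then $S$ is a contamination of every $Z^j$.

For a dataset $Y$, let $W(Y)$ be the set of $j$ such that $Y$ arises from $Z^j$ by at most $Km$ deletions. If $|W(Y)|\ge2$, then $Y$ contains no new symbol. It is then a subsequence of $S$, of length at least $n-Km$, that omits every block in $W(Y)$. Thus $|W(Y)|\le K$ for all $Y$, and $W(Z^j)=\{j\}$.

Put $\Lambda=\Gamma+2$. For each permutation $\kappa$ of $[N]$, define
$$l_\kappa(Y)=\Lambda^{\min\{\kappa(j)\,:\,j\in W(Y)\}},$$
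where the empty minimum is $N+1$. Let $\pi$ be uniform over these learners. We have $l_\kappa(Z^j)=\Lambda^{\kappa(j)}$, and at most $Km$ deletions from $Z^j$ leave the output in $(0,\Lambda^{\kappa(j)}]$. So $\omega_{l_\kappa}(Z^j,Km)\le\Lambda^{\kappa(j)}$.

Condition on $Y=F(S)$, and draw $j$ and $\kappa$ uniformly and independently. With probability at least $(1-K/N)/(K+1)$, the index $j$ lies outside $W(Y)$ and precedes all of $W(Y)$ under $\kappa$. The error is then at least $(\Lambda-1)\Lambda^{\kappa(j)}>\Gamma\,\omega_{l_\kappa}(Z^j,Km)$. Averaging yields a fixed $j$ with the claimed failure probability. ∎

For $K=2$, two thirds of the population receive the bound $2\omega_l(Z,2m)$. A dedicated filter can improve neither its constant nor its radius.

**Proposition 5.2.** *Let $N=\lfloor1/\epsilon\rfloor\ge3$. There is a single learner for which every procedure, on some input, has error at least $2\omega_l(Z,2m)>0$ with probability at least $1-2/N$. There is another for which every procedure, on some input with $\omega_l(Z,2m-1)=0$, has positive error with probability at least $1-1/N$.*

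*Proof.* Use the datasets above with $K=2$. The first learner returns its input. Two distinct datasets are at distance 1 if their sets $W$ intersect, and at distance 2 otherwise. This is a metric, $\omega_l(Z^j,2m)=1$, and a released $Y$ has error 2 for every $j\notin W(Y)$.

For the second learner, note that a dataset arises from at most one $Z^j$ by $2m-1$ or fewer deletions. Let the learner return this $j$, or $0$ if there is none. In both cases, average over $j$. ∎

### 5.2 Price of LARP in polynomial time

The procedure of Theorem 5.1 searches over all subsets. For the learners of Section 3, the sampling version of Algorithm 1 gives an efficient counterpart.

Fix $\beta\in(0,1)$ and a sufficiently small absolute constant $c>0$. All mean and Lipschitz learners are called *admissible*. Any other quadratic learner is admissible if
$$\epsilon\sup_{\|u\|=1}\mathbb E(u^\top Au)^2+\frac{\mathbb E\|A\|_F^2}n\le c\beta.\tag{5}$$
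For least squares in $\mathbb R^d$ with bounded directional fourth moments, it suffices that $\epsilon+d^2/n$ be a small multiple of $\beta$. The population may also contain inadmissible learners, whose reports are arbitrary.

**Theorem 5.3.** *Let $\epsilon\le c\beta$ and $D=\lceil4m/\beta\rceil$. For every population $\pi$, the sampling version of Algorithm 1 satisfies*
$$\mathbb P_{Z,\,T,\;l\sim\pi}\Big(l\text{ is admissible and }R_l(T)>\frac{c_3}\beta\,r_l\Big)\le\beta,$$
*where $c_3$ is an absolute constant.*

*Proof.* Condition on $Z$, $S$ and $B^*$. Given $T_s$, step $s$ deletes a point of $B^*$ with probability $\mathbb E_{l\sim\pi}\,p^l_{T_s}(B^*)$. At most $m$ steps can do so. The released set is a uniformly random iterate, so
$$\mathbb E_{T,\,l}\;p^l_T(B^*)\le m/D\le\beta/4.$$
Put $G=T\setminus B^*$. By Markov's inequality, $p^l_T(G)\ge1/2$ except with probability $\beta/2$. Also $|G|\ge n-2D$, $|T\setminus G|\le D$, and $D\le5m/\beta\le n/256$.

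Next fix an admissible learner. Let $\tau$ be the smallest value allowed in Lemma 4.3 with $\sigma=\sigma_l$, $V=V_l$ and $\eta=\beta/8$. Then
$$(D\tau/n)^2\lesssim\sigma_l^2\frac Dn+\frac{V_l}{\beta n}\lesssim\frac{r_l}\beta.$$
Since $e^{-D}\le1/(2D)\le\beta/8$, both conclusions of Lemma 4.3 hold for the unit ball except with probability $\beta/4$. Together with Lemma 4.2(b), they give $\|X\|_G\le\tau$ and (2), simultaneously for all $G$ of size at least $n-2D$.

It remains to verify (3) under (5). Apply Lemma 4.3 to the random matrix $A$, with the Frobenius inner product, $U=\{uu^\top:\|u\|=1\}$ and $\eta=\beta/8$. By (5), the smallest allowed scale $\tau'$ satisfies $D\tau'/n\lesssim\sqrt c$. Again both conclusions hold except with probability $\beta/4$.

Part (b), with $\rho(t,z)=t$, gives $\sum_{i\in G}u^\top A(z_i)u\ge n-c_1D\tau'\ge n/2$ for unit $u$. For unit vectors $u,e$, we have $|u^\top Ae|\le(u^\top Au+e^\top Ae)/2$. Convexity of $H$ and part (a) then give
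$$\sum_{i=1}^nH\big(u^\top A(z_i)e/\tau'\big)\le2D/5.$$
By Lemma 4.2(b), $\|Ae\|_G\le\tau'\le n/(16D)$. This proves (3).

Thus, outside events of total probability $\beta$, an admissible $l$ has $G$ $\tau$-regular and $p^l_T(G)\ge1/2$. Lemma 4.5 gives $R_l(T)\lesssim(D\tau/n)^2\lesssim r_l/\beta$. ∎

For $k$ admissible learners, take $\pi$ uniform and $\beta=1/(4k)$. With probability at least $3/4$, all of them have $R_l\lesssim k\,r_l$. The factors $k$ and $1/\beta$ are both necessary, already for sample means.

**Proposition 5.4.** *Let $k\ge5$, $\epsilon\le1/k$ and $m\ge k$. There are $k$ mean learners with the following property. For every procedure, even one that may release an arbitrary nonempty dataset, there are a distribution and an adversary under which, with probability at least $3/8$, some learner has $R_l\ge k\,r_l/320$.*

*Proof.* Put $N=k-1$ and $a=\epsilon/8$. The data take values in $\{0,\dots,N\}$. Learner $j\in[N]$ estimates the probability of $j$, and learner $0$ estimates the vector of these $N$ probabilities.

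Let $Q$ give mass $a$ to each $j\in[N]$ and the rest to $0$. Obtain $P_j$ by lowering the mass of $j$ to $a/N$ and moving the difference to $0$. Samples from $P_j^n$ and $Q^n$ can be coupled to differ in at most $na=m/8$ positions in expectation. So an adversary can turn the first into the second except with probability $1/8$.

Run the procedure on a sample from $Q^n$, and let $w$ be the vector of frequencies in its output. The law of $w$ does not depend on $j$. Put $J=\{i\in[N]:w_i>a/2\}$, and evaluate risks under $P_j$.

- If $j\in J$, then $R_j\ge a^2/16$, while $r_j\le(a/N)(\epsilon+1/n)\le2a\epsilon/N$.
- If $|J|\le N/2$, then at least $N/4$ coordinates other than $j$ have error at least $a/2$. So $R_0\ge Na^2/16$, while $r_0\le a\epsilon+Na/n\le2a\epsilon$.

In either case some learner has $R_l/r_l\ge N/256\ge k/320$. For every $w$, one of the cases applies to at least half of the indices $j$. Averaging over $j$ and subtracting the coupling failure gives probability at least $3/8$ for some $j$. ∎

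For $\beta\le1/15$, take $k=\lfloor1/(3\beta)\rfloor$ and the uniform population. An expected fraction $3/(8k)>\beta$ of the learners then loses a factor $\Omega(1/\beta)$. This loss is due to sharing. It persists as $n\to\infty$ with $\epsilon$ small and fixed, where a dedicated filter attains $O(r_l)$ with probability tending to one by Theorem 4.6.

### 5.3 Benefits of a shared filter

Minchev et al. argue for LARP in a model where a shared filter costs as much as an individual one. Theorem 5.3 justifies a version of this assumption. The filter makes $O(\epsilon n/\beta)$ consultations, whatever the size of the population, and it protects learners that were never consulted. False reports by some participants do not weaken the guarantee for the others.

The same run also helps learners with nonconvex losses. Suppose a learner returns a stationary point of any differentiable empirical loss and reports its gradients $g(\cdot)$ there. With probability at least $1-\beta/2$ we have $p^l_T(G)\ge1/2$. Lemma 4.2 then bounds both $\sum_{i\in T\setminus G}g_i$ and $\sum_{i\notin G}g(z_i)$ in norm by $O(D)\,\|(g(z_i))_i\|_{[n]}$. Since $\sum_{i\in T}g_i=0$, inequality (1) yields
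$$\Big\|\frac1n\sum_{i=1}^ng(z_i)\Big\|^2\lesssim\frac\epsilon\beta\,\Big\|\frac1n\sum_{i=1}^ng(z_i)g(z_i)^\top\Big\|.$$
The output is therefore approximately stationary for the clean data. This is the type of guarantee that Sever provides to one learner.

## 6 Conclusion

The price of LARP is governed by the fraction of learners that the provider is willing to leave unprotected. For black-box learners, $K\epsilon n$ deletions leave a $1/(K+1)$ fraction, and no procedure improves this constant. For standard regression and classification methods, the analogous trade-off is attained in polynomial time.

Two limitations remain. The black-box procedure takes exponential time. The efficient procedure uses only second moments, and we have proved matching lower bounds only for mean learners. It is open whether an efficient shared filter can give each learner the faster rate that its own tails allow.

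## A Proofs of auxiliary results

The function $H$ is convex and 2-Lipschitz, and $2|a|-1\le H(a)\le\min\{a^2,2|a|\}$. The map $t\mapsto H(\sqrt t)$ is concave and 1-Lipschitz. Consequently, for $\lambda\ge0$,
$$\min\{\lambda,\lambda^2\}H(a)\le H(\lambda a)\le\max\{\lambda,\lambda^2\}H(a).\tag{6}$$

### A.1 Proof of Lemma 4.2

If $g=0$, take $\hat\tau=0$ and $p$ uniform. Assume from now on that $g\ne0$.

(a) It suffices to consider unit $u$. Take $M=uu^\top$ and sum the inequality $|a|\le(1+H(a))/2$ over $J$, with $a=\langle u,g_i\rangle/\|g\|_I$.

(b) Fix $M$ and draw $v\sim\mathcal N(0,M)$. Then $\langle v,g_i\rangle$ has the law of $\xi\|M^{1/2}g_i\|$ with $\xi$ standard normal. We have
$$\mathbb E\min\{|\xi|,\xi^2\}\ge\mathbb E|\xi|-\tfrac14\ge\tfrac12,\qquad\mathbb E\max\{\|v\|,\|v\|^2\}\le\mathbb E\|v\|^2+\tfrac14=\tfrac54.$$
Applying both sides of (6),
$$\frac12\sum_{i\in I}H\big(\|M^{1/2}g_i\|/\tau\big)\le\mathbb E\sum_{i\in I}H\big(\langle v,g_i\rangle/\tau\big)\le\frac54\cdot\frac{2D}5=\frac D2.$$

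(c) Let $\gamma=\max_i\|g_i\|$. By (a) and (1), $\gamma/D\le\|g\|_I\le\gamma\sqrt n$. For each $\tau$ in a geometric grid of ratio $1.1$ on $[\gamma/(2D),\gamma\sqrt n]$, consider
$$\Psi_\tau(M)=\sum_{i\in I}H\big(\|M^{1/2}g_i\|/\tau\big).$$
This function is concave in $M$ and $4nD^2$-Lipschitz in Frobenius norm. Projected gradient ascent therefore maximizes it over trace-one positive semidefinite matrices, to within $D/2$, in polynomial time.

Let $\hat\tau$ be the largest grid point whose computed matrix $\hat M$ has $\Psi_{\hat\tau}(\hat M)\ge D$. Some grid point lies in $[0.5\|g\|_I,0.55\|g\|_I]$. By (6), the maximum there is at least $D/0.55>3D/2$. So $\hat\tau$ exists and is at least $\|g\|_I/2$.

Set $p(i)=H(\|\hat M^{1/2}g_i\|/\hat\tau)/\Psi_{\hat\tau}(\hat M)$. Suppose $\|g\|_J<\lambda\hat\tau$ for some $\lambda<1/2$. Then (6) gives $\sum_{i\in J}H(\|\hat M^{1/2}g_i\|/\hat\tau)\le\lambda D$, so $p(J)<1/2$. ∎

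### A.2 Proof of Lemma 4.3

Write $X_i=X(z_i)$. We use symmetrization, contraction, the Efron–Stein inequality and Bousquet's inequality, all as in Boucheron et al. (2013).

(a) For independent uniform signs $\xi_i$, we have $\mathbb E\|\sum_i\xi_iX_i\|\le\sqrt{nV}$. Since $H(a)\le a^2$ and $H$ is 2-Lipschitz, symmetrization and contraction give
$$\mathbb E\Phi_{[n]}\le n\sigma^2/\tau^2+4\sqrt{nV}/\tau.$$
Moreover, $0\le\Phi_{[n]}-\Phi_{[n]\setminus\{i\}}\le2\|X_i\|/\tau$. The Efron–Stein inequality gives $\operatorname{Var}\Phi_{[n]}\le4nV/\tau^2$. By Chebyshev's inequality, with probability at least $1-\eta$,
$$\Phi_{[n]}\le n\sigma^2/\tau^2+6\sqrt{nV/\eta}/\tau\le D/900+D/5\le2D/5.$$

(b) Let $\bar f_u$ be $f_u$ clipped to $[-\tau,\tau]$, and put
$$Y=\sup_{u\in U}\Big|\sum_{i=1}^n\bar f_u(z_i)-n\,\mathbb E\bar f_u\Big|.$$
Symmetrization and contraction give $\mathbb EY\le4\sqrt{nV}$. Each $\bar f_u$ is bounded by $\tau$ and has variance at most $\sigma^2$. By Bousquet's inequality, with probability at least $1-e^{-D}$,
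$$Y\lesssim\mathbb EY+\sigma\sqrt{nD}+\tau D\lesssim\tau D.$$

Pointwise,
$$|f_u-\bar f_u|\le(|\langle u,X\rangle|-\tau)_+\le\tau H(\langle u,X\rangle/\tau).$$
Clipping therefore changes the sum over $I$ by at most $\tau\Phi_I\le16D\tau$. It changes $n\mathbb Ef_u$ by at most $n\sigma^2/\tau\le D\tau$. Finally, the clipped terms outside $I$ contribute at most $2D\tau$. The left side of (2) is thus at most $Y+19D\tau$, for all such $I$ simultaneously. ∎
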